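\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Matching Rate-Distortion Bounds for an $\eps$-Insensitive Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the $\eps$-insensitive distortion measure, the rate-distortion functions of the Laplacian and Gaussian sources are known to exceed the Shannon lower bound, by at most $O(\eps^2)$ in the limit of zero distortion. In this paper, we find the true order of this gap. We first add to the Shannon lower bound, for any source with finite differential entropy, a term built from the zeros of the characteristic function of the noise. For a class of smooth sources with exponential tails, the new bound equals the rate-distortion function when $\eps$ is small and the distortion $D$ stays below a source-dependent threshold. Then, for bounded $\eps$ and all $0<D\le D_{\max}$, we prove that the gap is of order $\eps^4+\min\{\eps^3,D^6\}$ for the standard Laplacian source and of order $e^{-\omega^2}+\lambda^{-5}e^{-\lambda^2/2}$ for the standard Gaussian source. Here $-\lambda$ is the slope of the Shannon lower bound and $\omega\in(\pi/2\eps,\pi/\eps)$ is the first of the zeros. As $\eps\to0$, we obtain the leading constants for $D\gg\eps^{1/2}$ and $D\ll\eps^{2/3}$ in the Laplacian case and for $D\le0.061\,\eps$ in the Gaussian case.
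\end{abstract}

\section{Introduction}
The rate-distortion function $R(D)$ is the least rate at which a memoryless source can be described with average distortion $D$. For a difference distortion measure, it equals the Shannon lower bound (SLB) $R_L(D)$ when the source contains the maximum-entropy noise as an independent summand \cite{Berger}. Many closed forms arise in this way; see \cite{Xu} for a recent account. Much less is known when there is no such decomposition. Tan and Yao \cite{TanYao} evaluated $R(D)$ for a class of light-tailed sources under absolute error, and Rose \cite{Rose} studied the discreteness of the optimal reproduction under squared error. For powers of a norm, the gap $R-R_L$ vanishes as $D\to0$ under weak conditions \cite{LinderZamir,Koch}, and it is bounded by a constant for scalar log-concave sources \cite{MK}.

The closest work to ours is that of Watanabe \cite{Wat13,Wat16}, who took the $\eps$-insensitive loss of support vector regression \cite{Vapnik} as the distortion measure. He computed the SLB and showed that the gap is positive for the Laplacian source with parameter $\alpha$ and the Gaussian source with variance $\sigma^2$. In the limit $D\to0$, the gap is bounded in \cite{Wat13} by $(\alpha\eps)^2/2+O(\eps^3)$ and by $\eps^2/(6\sigma^2)$, respectively. We know of no earlier result that determines its order.

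In this paper, we improve the SLB for this distortion measure, for all sources with finite differential entropy (Theorem~\ref{thm:lower}). Then we show that the improved bound is attained by a class of smooth sources with exponential tails, if $\eps$ is small and $D$ stays below a threshold (Theorem~\ref{thm:exact}). The Laplacian and Gaussian sources lie outside this class, the first because of its corner and the second because of its tails. For both, we determine the gap up to absolute constants, for all $0<D\le D_{\max}$ and all $\eps$ for which the SLB is not everywhere negative (Theorems~\ref{thm:lap} and~\ref{thm:gau}). The Laplacian gap never exceeds $(\alpha\eps)^3/6$. As $\eps\to0$, this value is attained asymptotically at fixed distortion, while the order drops to $\eps^4$ at small distortion. The Gaussian gap at $D$ proportional to $\eps$ is exponentially small in $\sigma^2/\eps^2$, and its exponent changes form at $D\approx0.0612\,\eps$.

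We use the classical dual bound \cite{Berger,Csiszar} and Watanabe's factorization of the noise density. Our treatment of the Gaussian tails adapts the cut-off of Tan and Yao. One-sided inverses of a convolution whose transform has real zeros are known from statistical deconvolution \cite{BG}.

\section{Bounds for the $\eps$-Insensitive Distortion Measure}
\subsection{Rate-Distortion Function and Shannon Lower Bound}
Let $X$ have a density $p$ on $\mathbf R$ with finite differential entropy $h(p)$, and let $P(\xi)=Ee^{-i\xi X}$. For $\eps>0$, put $\rho_\eps(z)=\max\{|z|-\eps,0\}$ and
\[
R(D)=\inf\{I(X;Y):E\rho_\eps(X-Y)\le D\},\qquad D_{\max}=\inf_yE\rho_\eps(X-y).
\]
Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The constants $c,C>0$ are absolute unless stated otherwise.

The noise density of slope $-\lambda<0$, its normalizer and its average distortion are
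\[
g_\lambda(x)=\frac{e^{-\lambda\rho_\eps(x)}}{Z_\lambda},\qquad Z_\lambda=\frac{2(1+\lambda\eps)}{\lambda},\qquad D_\lambda=-\frac{d}{d\lambda}\log Z_\lambda=\frac1{\lambda(1+\lambda\eps)}.
\]
\emph{Whenever $D>0$ is given, $\lambda$ is the solution of $D_\lambda=D$.} The SLB \cite[Th.~1]{Wat13} and the gap are
\[
R_L(D)=h(p)-\log Z_\lambda-\lambda D,\qquad \Gamma(D)=R(D)-R_L(D).
\]
Let $r=1/(1+\lambda\eps)=\lambda D$ be the mass of $g_\lambda$ outside $[-\eps,\eps]$. As observed in \cite{Wat13}, $g_\lambda=l_\lambda*m$, where $l_\lambda(x)=\frac\lambda2e^{-\lambda|x|}$ and the measure $m$ puts mass $r/2$ at each of $\pm\eps$ and spreads mass $1-r$ uniformly between them. The Fourier transform of $m$ is
\[
M(z)=r\cos\eps z+(1-r)\frac{\sin\eps z}{\eps z}=\frac{rN(z)}z,\qquad N(z)=\lambda\sin\eps z+z\cos\eps z .
\]
At another slope $-t$, we write $r(t)$, $m_t$, and so on.

Define $\Delta(t)=\inf_q\KL(p\|q*g_t)$, the infimum being over probability measures. The standard variational formula \cite{Berger,Csiszar} reads
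\begin{equation}
\inf_Y\{I(X;Y)+tE\rho_\eps(X-Y)\}=\inf_q\Big\{-E\log\int e^{-t\rho_\eps(X-y)}q(dy)\Big\}=h(p)-\log Z_t+\Delta(t).\label{eq:var}
\end{equation}
It gives
\begin{equation}
\Gamma(D)\ge\sup_{t>0}\{\Delta(t)-K(t)\},\qquad K(t)=\KL(g_\lambda\|g_t)=\int_t^\lambda(D_u-D)\,du.\label{eq:gap}
\end{equation}
In particular, $\Gamma(D)\ge\Delta(\lambda)$. If $E|X|<\infty$, then $R$ is finite and convex on $(0,\infty)$ and vanishes for large $D$, so Eq.~\eqref{eq:gap} is an equality.

We will need to discard small values of $t$. Let $\lambda_1\le\lambda$ and $t_0=(1-\eta)\lambda_1$. For $u\le\lambda_1$ we have $D_u\ge D_{\lambda_1}\lambda_1/u$, hence $D_u-D\ge D_{\lambda_1}(\lambda_1-u)/\lambda_1$ and $K(t_0)\ge\eta^2r(\lambda_1)/2$. The function $\Delta-K$ is concave by Eq.~\eqref{eq:var}, and it is nonnegative at $\lambda$. If it is nonpositive at $t_0$, it is therefore nonpositive on $(0,t_0]$. This proves the following.

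\begin{lemma}\label{lem:slope}
Let $E|X|<\infty$, $0<\lambda_1\le\lambda$, $0<\eta<1$ and $t_0=(1-\eta)\lambda_1$. If $2(1+\lambda_1\eps)\Delta(t_0)\le\eta^2$, then
\[
\Gamma(D)=\sup_{t\ge t_0}\{\Delta(t)-K(t)\}\le\sup_{t\ge t_0}\Delta(t).
\]
\end{lemma}

\subsection{General Lower and Upper Bounds}
Let $\psi$ be bounded, with $\inf\psi>-1$ and $\psi*g_\lambda\le0$. For $f=q*g_\lambda$, Jensen's inequality gives $E\log((1+\psi)f/p)\le\log\int(1+\psi)f\le0$. Here and below, functions under $E$ are evaluated at $X$. Hence we have the dual bound
\begin{equation}
\Delta(\lambda)\ge E\log(1+\psi).\label{eq:dual}
\end{equation}
If $\|\psi\|_\infty\le1/2$, the right-hand side is at least $E\psi-E\psi^2$, and it equals $E\psi-(\frac12+O(\|\psi\|_\infty))E\psi^2$. The condition $\psi*g_\lambda\le0$ holds for
\begin{equation}
\psi=v''-\lambda^2v,\qquad v\in C^2\text{ with compact support},\quad v*m\ge0,\label{eq:v}
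\end{equation}
because then $\psi*l_\lambda=-\lambda^2v$.

Conversely, let $A\ne0$ be real and integrable, with $A''\le\lambda^2A$ in the sense of distributions. Then $q=A-A''/\lambda^2$ is a nonnegative measure. Testing against wide cut-off functions shows that its mass is $\int A$, and taking Fourier transforms gives $q*l_\lambda=A$. Thus $f=A*m$ equals $q*g_\lambda$. Normalizing $q$ and using $\log\int f\le\int f-1$, we obtain
\begin{equation}
\Delta(\lambda)\le\int\Big(p\log\frac pf-p+f\Big)dx,\qquad f=A*m.\label{eq:primal}
\end{equation}
The integrand is at most $\frac12\max\{p,f\}\log^2(f/p)$. It equals $(\frac12+o(1))p(f/p-1)^2$ where $f/p\to1$.

\subsection{Zeros of the Characteristic Function of the Noise}
For real $\xi$, we have $N(\xi)=\sqrt{\lambda^2+\xi^2}\sin\theta(\xi)$ with $\theta(\xi)=\eps\xi+\arctan(\xi/\lambda)$. Define $\omega_k$, $k\in\mathbf Z$, by
\begin{equation}
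\eps\omega_k+\arctan(\omega_k/\lambda)=k\pi.\label{eq:zeros}
\end{equation}
The function $\theta$ is odd and increasing, and it is concave on $[0,\infty)$. Hence $\omega_{-k}=-\omega_k$ and
\begin{equation}
(k-\tfrac12)\pi<\eps\omega_k<k\pi\quad(k\ge1),\qquad \omega_{k+1}-\omega_k\ge\omega_1>\frac\pi{2\eps}\quad(k\in\mathbf Z).\label{eq:spacing}
\end{equation}
With $\kappa=\lambda\eps$ and $k\ge1$, differentiation of Eq.~\eqref{eq:zeros} gives $d\log\omega_k/d\kappa=1/(\kappa^2+\kappa+\eps^2\omega_k^2)$. Since $|d\kappa/dr|=(1+\kappa)^2$, it follows that
\begin{equation}
\omega_k\text{ is strictly increasing in }\lambda,\qquad \omega_k/\lambda\text{ is strictly decreasing in }\lambda,\qquad |d\log\omega_k/dr|\le2.\label{eq:mono}
\end{equation}

For complex $z$, write $2iN(z)=(\lambda+iz)e^{i\eps z}-(\lambda-iz)e^{-i\eps z}$. If $\im z\ge0$, then $|\lambda-iz|\ge\max\{|\lambda+iz|,\lambda,|z|\}$, so $|N(z)|\ge\max\{\lambda,|z|\}\sinh(\eps\im z)$. Also $|N'(\omega_k)|\ge\eps\sqrt{\lambda^2+\omega_k^2}$. As $M$ is even, we obtain
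\begin{equation}
|M(z)|\ge\frac{\sinh(\eps|\im z|)}{1+\eps\min\{\lambda,|z|\}},\qquad |M'(\omega_k)|\ge\frac{\eps}{1+\eps\min\{\lambda,|\omega_k|\}}\quad(k\ne0).\label{eq:Mlow}
\end{equation}
Thus the zeros of $M$ are exactly the $\omega_k$ with $k\ne0$, and they are simple.

Finally, fix $\eps$ and $\lambda$, and consider the squares $\max\{|\re z|,|\im z|\}=n\pi/\eps$ for large integers $n$. On them $1/M$ is bounded uniformly in $n$. This follows from Eq.~\eqref{eq:Mlow} on the horizontal sides and from $|M(z)|\ge r(1-\lambda/|z|)$ on the vertical sides. Cauchy's formula on these squares gives the following.

\begin{lemma}\label{lem:pf}
If $Q$ is rational, $Q(z)=O(|z|^{-2})$ at infinity, and $Q$ has no pole at a zero of $M$, then $Q/M$ is the sum of its principal parts.
\end{lemma}

\subsection{Improved Lower Bound}
Let $\mathcal T_\lambda$ be the set of real functions $T(x)=\sum_{k\ne0}\tau_ke^{i\omega_kx}$ with $\sum|\tau_k|<\infty$ and $\inf T>-1$. Define
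\begin{equation}
\Delta_*(t)=\sup_{T\in\mathcal T_t}E\log(1+T),\qquad R_*(D)=\sup_{t>0}\{h(p)-\log Z_t-tD+\Delta_*(t)\}.\label{eq:Rstar}
\end{equation}
The choice $T=0$ gives the SLB. Every $T\in\mathcal T_t$ satisfies $T*g_t=0$, so $\Delta\ge\Delta_*$ by Eq.~\eqref{eq:dual}.

Given $k\ge1$, put $b=|P(\omega_k)|<1$ and choose $\phi$ with $E\cos(\omega_kX+\phi)=b$. For $T(x)=b\cos(\omega_kx+\phi)$, we bound the logarithm from below by its chord on $[1-b,1+b]$ and find
\[
E\log(1+T)\ge\frac{1+b}2\log(1+b)+\frac{1-b}2\log(1-b)\ge\frac{b^2}2 .
\]
If $X$ has an exponential moment, then $P$ is analytic near the real line and has finitely many zeros in $[\pi/2\eps,\pi/\eps]$. By Eq.~\eqref{eq:mono}, each of them equals $\omega_1$ for at most one $D$. We arrive at the following theorem.

\begin{theorem}\label{thm:lower}
For every source with finite differential entropy and all $\eps,D>0$,
\[
R(D)\ge R_*(D)\ge R_L(D)+\frac12\sup_{k\ge1}|P(\omega_k)|^2 .
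\]
In particular, $R(D)>R_L(D)$ for all $D>0$ if $P$ has no real zero, and for all but finitely many $D>0$ if $Ee^{c|X|}<\infty$ for some $c>0$.
\end{theorem}

For small $\eps$, the contributions of the zeros add up. Put
\[
S(\lambda)=\sum_{k\ge1}|P(\omega_k)|^2,
\]
and suppose that $|P(\xi)|\lesssim(1+|\xi|)^{-2}$, with constants that may depend on $p$. By Eq.~\eqref{eq:spacing}, $\sum_{k\ne j}|P(\omega_k-\omega_j)|\lesssim\eps^2$ for every $j\in\mathbf Z$. Therefore
\begin{equation}
ET=\sum_{k\ne0}\tau_k\overline{P(\omega_k)},\qquad ET^2=(1+O(\eps^2))\sum_{k\ne0}|\tau_k|^2.\label{eq:gram}
\end{equation}
Completing the square shows that, as $\eps\to0$ and uniformly in $\lambda$,
\begin{equation}
E\log(1+T)\le(1+O(\eps^2))S(\lambda)\quad\text{whenever }\|T\|_\infty=O(\eps^2).\label{eq:quadup}
\end{equation}
The choice $\tau_k=P(\omega_k)$ has $\|T\|_\infty=O(\eps^2)$ and gives
\begin{equation}
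\Gamma(D)\ge\Delta(\lambda)\ge(1-O(\eps^2))S(\lambda).\label{eq:quadlow}
\end{equation}

\subsection{Condition for $R(D)=R_*(D)$}
We call a source \emph{regular} if $p$ is positive and of class $C^7$ and, for some $\Lambda$ and all $x$,
\begin{equation}
|p^{(j)}(x)|\le\Lambda p(x)\quad(1\le j\le7),\qquad \min\{\Pr(X<x),\Pr(X>x)\}\le\Lambda p(x).\label{eq:regular}
\end{equation}
The logistic and hyperbolic secant sources are regular. The second condition forces exponentially decaying tails, so integration by parts gives $|P(\xi)|+|P'(\xi)|\lesssim(1+|\xi|)^{-7}$.

Put $\lambda_0=(\sup p''/p)^{1/2}>0$. Fix $0<D_0<1/\lambda_0$ and numbers $\lambda_0<t_0<\lambda_1<1/D_0$. In this subsection, $\eps$ is small, and constants depend on $p$ and these numbers but not on $\lambda$ or $\eps$.

\subsubsection{The optimal $T$}
The countable sums $W(x)=\sum_\xi w_\xi e^{i\xi x}$ with real frequencies form a Banach algebra under the norm $\|W\|=\sum(1+|\xi|)^5|w_\xi|$. Define
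\[
(\Pi W)(x)=\sum_{k\ne0}E\big[W(X)e^{-i\omega_kX}\big]e^{i\omega_kx}.
\]
This operator preserves real functions and maps $e^{i\xi x}$ to $\sum_{k\neq0}P(\omega_k-\xi)e^{i\omega_kx}$. We have
\[
(1+|\omega_k|)^5|P(\omega_k-\xi)|\lesssim(1+|\xi|)^5(1+|\omega_k-\xi|)^{-2}.
\]
With Eq.~\eqref{eq:spacing} and $P(0)=1$, this gives $\|\Pi W\|\lesssim\|W\|$ and $\|\Pi1\|\lesssim\eps^2$. It also gives $\|\Pi T-T\|\lesssim\eps^2\|T\|$ when the frequencies of $T$ are zeros of $M$. On real functions $T$ of this kind, consider the map
\begin{equation}
T\longmapsto T+\Pi\frac1{1+T}=\Pi1+(T-\Pi T)+\Pi\frac{T^2}{1+T}.\label{eq:iter}
\end{equation}
It sends a ball of radius $C\eps^2$ into itself, with Lipschitz constant $O(\eps^2)$. Let $T$ be its fixed point, and put $f=p/(1+T)$. The Fourier transform $F$ of $f$ vanishes at every zero of $M$. Hence $\int fT=0$ and $\int f=\int f(1+T)=1$. Since the norm controls five derivatives, we also have $f^{(j)}=p^{(j)}+O(\eps^2)p$ for $0\le j\le5$.

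\subsubsection{The optimal reproduction}
Lemma~\ref{lem:pf} with $Q=z^{-3}$ yields
\[
\frac1{M(z)}=1+\frac{m_2}2z^2+\sum_{k\ne0}\frac{b_kz^3}{z-\omega_k},\qquad b_k=\frac1{\omega_k^3M'(\omega_k)},
\]
where, in this step only, $m_2=\int y^2m(dy)\le\eps^2$. By Eq.~\eqref{eq:Mlow}, $|b_k|\le2\omega_k^{-2}$, so $\sum|b_k|\lesssim\eps^2$. For $\varphi=f^{(j)}$ with $3\le j\le5$, the identity $F(\omega_k)=0$ lets us write
\[
(I_k\varphi)(x):=\int_{-\infty}^xe^{i\omega_k(x-y)}\varphi(y)\,dy=-\int_x^\infty e^{i\omega_k(x-y)}\varphi(y)\,dy .
\]
Using the half-line of smaller probability and Eq.~\eqref{eq:regular}, we get $|I_k\varphi|\lesssim p$. Moreover, $I_k$ commutes with differentiation, and $I_kf'''$ has Fourier transform $-\xi^3F(\xi)/(\xi-\omega_k)$. Therefore
\[
A=f-\frac{m_2}2f''-\sum_{k\ne0}b_kI_kf'''
\]
has Fourier transform $F/M$. It is real, and
\[
A*m=f,\qquad A=(1+O(\eps^2))p,\qquad A''=p''+O(\eps^2)p .
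\]
For $\lambda\ge t_0$, this gives $A-A''/\lambda^2\ge(1-\lambda_0^2/t_0^2-O(\eps^2))p>0$. By Eq.~\eqref{eq:primal}, $\Delta(\lambda)\le E\log(1+T)\le\Delta_*(\lambda)$. With Eqs.~\eqref{eq:quadup} and~\eqref{eq:quadlow}, we conclude that
\begin{equation}
\Delta(t)=\Delta_*(t)=(1+O(\eps^2))S(t)\qquad(t\ge t_0).\label{eq:exactslope}
\end{equation}

\subsubsection{From slope to distortion}
For small $\eps$, $D\le D_0$ implies $\lambda\ge\lambda_1$. Since $\Delta(t_0)=O(\eps^{14})$, Lemma~\ref{lem:slope} applies, and Eq.~\eqref{eq:exactslope} gives $R(D)=R_*(D)$.

By Eq.~\eqref{eq:mono}, the sequence $(P(\omega_k))_{k\ge1}\in\ell^2$ is a Lipschitz function of $r$ with constant $O(\eps^6)$. With $d=|r(t)-r(\lambda)|$, we thus have
\[
S(t)\le\big(S(\lambda)^{1/2}+C\eps^6d\big)^2\le(1+\eps^2)S(\lambda)+O(\eps^{10})d^2.
\]
Pinsker's inequality, applied to the event $|x|>\eps$, gives $K(t)\ge2d^2$. Hence $\Delta(t)-K(t)\le(1+O(\eps^2))S(\lambda)$ for all $t\ge t_0$, and we obtain the following theorem.

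\begin{theorem}\label{thm:exact}
Let the source be regular, and let $0<D_0<(\sup p''/p)^{-1/2}$. There is $\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $0<D\le D_0$,
\[
R(D)=R_*(D)=R_L(D)+(1+O(\eps^2))\sum_{k\ge1}|P(\omega_k)|^2 .
\]
The constants depend only on $p$ and $D_0$. In this range, the SLB is tight at $D$ if and only if $P(\omega_k)=0$ for all $k\ge1$.
\end{theorem}

For the relevant slopes $t\ge t_0$, the maximizing $T$ in Eq.~\eqref{eq:Rstar} is the limit of the iteration \eqref{eq:iter} started at zero. As an example, the logistic density $p(x)=\frac14\cosh^{-2}(x/2)$ has $\lambda_0=1$ and $P(\xi)=\pi\xi/\sinh\pi\xi$. Its gap is $(1+O(\eps^2))\,4\pi^2\omega_1^2e^{-2\pi\omega_1}$, uniformly in $0<D\le D_0<1$.

\section{Laplacian and Gaussian Sources}
The gap is unchanged when $X$, $\eps$ and $D$ are multiplied by a common factor. We therefore work at unit scale and restore the scale in the theorems. Except in Step 1 for the Laplacian source, we assume $\eps\le e$ and $D\le D_{\max}<1$, so that $\lambda\gtrsim1$. We fix a smooth even function $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

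\subsection{Laplacian Source}
Let $p(x)=\frac12e^{-|x|}$. Then $P(\xi)=1/(1+\xi^2)$, $p''=p-\delta_0$ and $D_{\max}=e^{-\eps}$, where $\delta_0$ is the unit mass at zero.

\subsubsection{A uniform upper bound}
Let $\eps>0$ be arbitrary and $D\le D_{\max}$. For $t\ge1$, the choice $A=p$ gives $\Delta(t)\le\KL(p\|p*m_t)$. For $y\ge0$, the ratio
\[
\frac{p(x-y)+p(x+y)}{2p(x)}=\frac{e^{-y}}2\big(1+e^{2\min\{|x|,y\}}\big)
\]
is nondecreasing in $|x|$. Hence $\varphi=p/(p*m_t)$ is even and nonincreasing in $|x|$, and so is $\varphi*p$. Now $g_1=p*m_1$, and $m_1$ arises from $m_t$ by moving mass from $(-\eps,\eps)$ to $\pm\eps$. Thus
\[
\int\varphi g_1=\int(\varphi*p)\,dm_1\le\int(\varphi*p)\,dm_t=1 .
\]
By Jensen's inequality, $E\log(g_1/(p*m_t))\le0$, so $\Delta(t)\le\KL(p\|g_1)$.

For $t\le1$, the choice $q=\delta_0$ gives
\[
\Delta(t)-K(t)\le\KL(p\|g_t)-K(t)=t(D_{\max}-D)-R_L(D).
\]
This is largest at $t=1$, where it is at most $\KL(p\|g_1)$. Equality in Eq.~\eqref{eq:gap} now yields
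\begin{equation}
\Gamma(D)\le\KL(p\|g_1)=\log(1+\eps)+e^{-\eps}-1\le\eps^3/6.\label{eq:lapuni}
\end{equation}
The last inequality holds because the derivative $(1-(1+\eps)e^{-\eps})/(1+\eps)$ is at most $\eps^2/2$.

\subsubsection{Lower bounds from the zeros}
Theorem~\ref{thm:lower} gives $\Gamma(D)\ge\frac12(1+\omega_1^2)^{-2}\gtrsim\eps^4$. To find the constant, we compare the Hadamard product of the even entire function $M$ with its Taylor series:
\[
\prod_{k\ge1}\Big(1-\frac{z^2}{\omega_k^2}\Big)=1-\frac{1+2r}6(\eps z)^2+\frac{1+4r}{120}(\eps z)^4-\cdots .
\]
This gives $\sum_{k\ge1}\omega_k^{-4}=s(r)\eps^4$, where
\[
s(r)=\frac{(1+2r)^2}{36}-\frac{1+4r}{60}=\frac{1+4r+10r^2}{90}.
\]
By Eq.~\eqref{eq:quadlow},
\begin{equation}
\Gamma(D)\ge(1-O(\eps^2))s(r)\eps^4.\label{eq:lapzero}
\end{equation}

\subsubsection{Lower bounds from the corner}
For $\psi$ as in Eq.~\eqref{eq:v}, we have $E\psi=-v(0)-(\lambda^2-1)Ev$. Let $w=c\min\{\eps,\lambda^{-2}\}$ with $c\le1/2$, let $\gamma>0$, and take
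\[
v(x)=\gamma w^3\Big[-\chi\Big(\frac xw\Big)+\chi\Big(\frac{x-2\eps}w\Big)+\chi\Big(\frac{x+2\eps}w\Big)+\frac{2w}\eps\chi\Big(\frac x{3\eps}\Big)\Big].
\]
In $v(y-\eps)+v(y+\eps)$, each negative term is cancelled by a shifted one. If $[y-\eps,y+\eps]$ meets $[-2w,2w]$, then it lies in $[-3\eps,3\eps]$. The last term in the bracket then has integral $4w$ over this interval, and the first has integral at least $-4w$. Hence $v*m\ge0$.

We have $v(0)\le-\gamma w^3(1-2c)$ and $\lambda^2\int|v|\lesssim\gamma\lambda^2w^4\le c\gamma w^3$. So $E\psi\ge\gamma w^3/2$ if $c$ is small. Also $\|\psi\|_\infty\lesssim\gamma w$ and $\int|\psi|\lesssim\gamma w^2$, so $E\psi^2\lesssim\gamma^2w^3$. With a small constant $\gamma$, Eq.~\eqref{eq:dual} gives
\begin{equation}
\Gamma(D)\gtrsim\min\{\eps^3,\lambda^{-6}\}.\label{eq:lapcorner}
\end{equation}

When $\lambda^2\eps\to0$, another test function gives the sharp constant. Let $V_0$ be the even convex function with $V_0''(u)=\max\{1-|u|,0\}$ and $V_0(\pm1)=0$. Its minimum is $V_0(0)=-1/3$. Fix $n\ge3$ and put
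\[
V(u)=(V_0(u)+1/n)\chi(u/n),\qquad v(x)=\eps^3V(x/\eps).
\]
Since $v\ge0$ outside $(-\eps,\eps)$, we have $v*m\ge0$ outside $(-2\eps,2\eps)$. On $[-2\eps,2\eps]$, the function $v*m$ is even and convex. Its value at zero is at least $\eps^3(1/n-(1-r)/3)$, which is eventually positive because $\lambda\eps\to0$. Moreover, $\int(V'')^2=2/3+O(1/n)$, $\|\psi\|_\infty\to0$, and
\[
E\psi=\eps^3\Big(\frac13-\frac1n+o(1)\Big),\qquad E\psi^2=\frac{\eps^3}2\Big(\int(V'')^2+o(1)\Big).
\]
We apply Eq.~\eqref{eq:dual} and then let $n\to\infty$, which gives
\begin{equation}
\Gamma(D)\ge(1-o(1))\eps^3/6\qquad(\lambda^2\eps\to0).\label{eq:lapsharp}
\end{equation}

\subsubsection{An upper bound for small distortion}
In this step, $\eps+1/\lambda\to0$. We round off the corner at the scale $1/\beta=8(\lambda^{-2}+\eps^2)$ by putting
\[
\tilde p(x)=\frac{e^{-|x|}}2-\frac{e^{-\beta|x|}}{2\beta},\qquad \tilde P(z)=\frac1{1+z^2}-\frac1{\beta^2+z^2}.
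\]
Let $u_k=-\tilde P(\omega_k)/M'(\omega_k)$ and $U(x)=\sum_{k\ge1}u_k\sin\omega_kx$. By Eq.~\eqref{eq:Mlow},
\[
|u_k|\le\frac{1+\eps\min\{\lambda,\omega_k\}}{\eps\omega_k^2}\cdot\frac{\beta^2}{\beta^2+\omega_k^2}.
\]
Since $\omega_k\ge k\pi/(2\eps)$, comparison with an integral gives $\sum_{k\ge1}\beta^2/(\beta^2+\omega_k^2)\le\beta\eps$. Using also $\beta\le\eps^{-2}$, we obtain
\begin{equation}
\sum|u_k|\lesssim\eps\log\frac1\eps,\qquad \lambda^{-2}\sum\omega_k^2|u_k|\le\beta\Big(\frac1{\lambda^2}+\frac\eps\lambda\Big)\le\frac14.\label{eq:uk}
\end{equation}
By Lemma~\ref{lem:pf},
\begin{equation}
\frac{\tilde P(z)}{M(z)}=\frac1{M(i)(1+z^2)}-\frac1{M(i\beta)(\beta^2+z^2)}+\sum_{k\ge1}\frac{2u_k\omega_k}{\omega_k^2-z^2}.\label{eq:lappf}
\end{equation}
Define
\[
B_0(x)=\frac{e^{-|x|}}{2M(i)}-\frac{e^{-\beta|x|}}{2\beta M(i\beta)},\qquad B(x)=B_0(x)+U(|x|),\qquad A(x)=B_0(x)+e^{-|x|}U(|x|).
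\]
The convolution of $\sin(\omega_k|x|)$ with $m$ vanishes outside $[-\eps,\eps]$ and has Fourier transform $2\omega_kM(\xi)/(\omega_k^2-\xi^2)$. Hence Eq.~\eqref{eq:lappf} says that $B*m=\tilde p$. The function $B$ does not decay, and $A$ is its damped version.

We check that $A$ is admissible in Eq.~\eqref{eq:primal}. Multiplying Eq.~\eqref{eq:lappf} by $z^2$ and letting $z\to i\infty$ gives $2\sum u_k\omega_k=1/M(i)-1/M(i\beta)$. Thus $A'(0+)=0$, and $A''$ has no atom at zero. For $x\ne0$, Eq.~\eqref{eq:uk} and the bounds $M(i)\le\cosh\eps$, $M(i\beta)\ge1$ give
\[
e^{|x|}\Big(A-\frac{A''}{\lambda^2}\Big)\ge\frac{1-\lambda^{-2}}{2\cosh\eps}-\frac1{2\beta}-\sum|u_k|\Big(1+\frac{1+\omega_k^2}{\lambda^2}\Big)\ge\frac14-o(1)>0 .
\]

Next, we estimate the even function $f=A*m$. For $|x|<\eps$, we have $|f-\tilde p|\le\sup_{|y|\le2\eps}|A(y)-B(y)|\lesssim\eps^2\log(1/\eps)$. For $x\ge\eps$, the identity $U*m=0$ gives
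\[
f(x)=\tilde p(x)+e^{-x}\sum_{k\ge1}u_k\im\big(e^{i\omega_kx}M(\omega_k+i)\big).
\]
On the segment from $\omega_k$ to $\omega_k+i$,
\[
|N''(z)|=|\eps^2N(z)+2\eps\sin\eps z|\lesssim\eps^2(\lambda+\omega_k)\lesssim\eps|N'(\omega_k)|.
\]
Hence $M(\omega_k+i)=iM'(\omega_k)(1+O(\eps))$, uniformly in $k$. Put $T(x)=2\sum_{k\ge1}\tilde P(\omega_k)\cos\omega_kx$, and note that $\sum\tilde P(\omega_k)\lesssim\eps^2$. Altogether,
\[
\frac fp-1=-T-\frac{e^{-(\beta-1)|x|}}\beta+O(\eps^3)+O\Big(\eps^2\log\frac1\eps\Big)1_{\{|x|<\eps\}}.
\]
This tends to zero uniformly. In $L^2(p)$, the first term has squared norm at most $(2+o(1))s(r)\eps^4$ by Eq.~\eqref{eq:gram}. The second has norm $O(\beta^{-3/2})=O(\lambda^{-3}+\eps^3)$, and the others have norm $o(\eps^2)$. By Eq.~\eqref{eq:primal},
\begin{equation}
\Delta(\lambda)^{1/2}\le\big(s(r)^{1/2}+o(1)\big)\eps^2+O(\lambda^{-3}).\label{eq:lapup}
\end{equation}

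To pass to $\Gamma$, take $\lambda_1=\min\{\lambda,\eps^{-2}\}$ and $\eta=\eps+1/\lambda_1$ in Lemma~\ref{lem:slope}. Its hypothesis holds, because Eq.~\eqref{eq:lapup} at $t_0$ gives $(1+\lambda_1\eps)\Delta(t_0)\lesssim\eps^3+\lambda_1^{-5}=o(\eta^2)$. For $t\ge t_0$, we have $r(t)\le r+\eta+\eps$ and $t^{-3}\lesssim\lambda^{-3}+\eps^6$. Hence Eq.~\eqref{eq:lapup} also holds with $\Gamma(D)$ in place of $\Delta(\lambda)$.

\subsubsection{Combining the bounds}
Step 4 gives $\Gamma(D)\lesssim\eps^4+\lambda^{-6}$ when $\eps+1/\lambda$ is small. Otherwise, the same bound follows from Eq.~\eqref{eq:lapuni}. Together with Steps 1--3, this shows that $\Gamma(D)\asymp\eps^4+\min\{\eps^3,\lambda^{-6}\}$. Since $D\le1/\lambda\le\max\{2D,\eps\}$, we may replace $1/\lambda$ by $D$. The same inequalities show that $D/\eps^{1/2}\to\infty$ implies $\lambda^2\eps\to0$, and that $\eps\to0$ with $D/\eps^{2/3}\to0$ implies $\lambda^{-3}=o(\eps^2)$. Thus Eqs.~\eqref{eq:lapuni}, \eqref{eq:lapzero}, \eqref{eq:lapsharp} and~\eqref{eq:lapup} give the following theorem.

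\begin{theorem}\label{thm:lap}
Let $p(x)=\frac\alpha2e^{-\alpha|x|}$ and $0<D\le D_{\max}$.
\begin{enumerate}
\item[(i)] For every $\eps>0$, we have $0<R(D)-R_L(D)\le\log(1+\alpha\eps)+e^{-\alpha\eps}-1\le(\alpha\eps)^3/6$.
\item[(ii)] For $0<\alpha\eps\le e$, with absolute constants,
\[
R(D)-R_L(D)\asymp(\alpha\eps)^4+\min\{(\alpha\eps)^3,(\alpha D)^6\}.
\]
\item[(iii)] As $\alpha\eps\to0$, with $D$ allowed to depend on $\eps$ and $r=\lambda D$,
\[
R(D)-R_L(D)\sim\begin{cases}\dfrac{(\alpha\eps)^3}6&\text{if }\alpha D/(\alpha\eps)^{1/2}\to\infty,\\[3mm]\dfrac{1+4r+10r^2}{90}(\alpha\eps)^4&\text{if }\alpha D/(\alpha\eps)^{2/3}\to0.\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (ii) omits only cases in which the SLB is negative for all $D$, since $R_L(D)\le h(p)-\log(2\eps)=1-\log(\alpha\eps)$.

\subsection{Gaussian Source}
Let $p(x)=(2\pi)^{-1/2}e^{-x^2/2}$, so that $P(z)=e^{-z^2/2}$. We write $\omega=\omega_1$.

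\subsubsection{Lower bounds}
Theorem~\ref{thm:lower} gives $\Gamma(D)\ge\frac12e^{-\omega^2}$, and Eq.~\eqref{eq:quadlow} gives $\Gamma(D)\ge(1-O(\eps^2))e^{-\omega^2}$.

For the tails, take $v(x)=\gamma\lambda^{-4}\chi(\lambda(x-\lambda)-3)\ge0$ in Eq.~\eqref{eq:v}. Its support lies in $[\lambda+1/\lambda,\lambda+5/\lambda]$, where $x^2-1-\lambda^2\ge1$ and $p\asymp e^{-\lambda^2/2}$. Hence
\[
E\psi=\int v(x)(x^2-1-\lambda^2)p(x)\,dx\gtrsim\gamma\lambda^{-5}e^{-\lambda^2/2}.
\]
Also $\|\psi\|_\infty\lesssim\gamma\lambda^{-2}$ and $E\psi^2\lesssim\gamma^2\lambda^{-5}e^{-\lambda^2/2}$. A small constant $\gamma$ gives $\Gamma(D)\gtrsim\lambda^{-5}e^{-\lambda^2/2}$.

\subsubsection{Removing the first two zeros}
Put $\mu=\min\{\lambda,1.45\,\omega\}$. In Steps 2--5, we let $\mu\to\infty$. Note that $\eps\asymp1/\omega$ and $\eps\mu\le5$. Let $T(x)=2\tau_1\cos\omega_1x+2\tau_2\cos\omega_2x$. The Fourier transform of $p(1-T)$ is
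\[
F(z)=P(z)-\sum_{j=1}^2\tau_j\big(P(z-\omega_j)+P(z+\omega_j)\big).
\]
We choose $\tau_1,\tau_2$ so that $F(\omega_1)=F(\omega_2)=0$. Since $\omega_2-\omega_1\ge\omega$, the matrix of this linear system differs from the identity by $O(e^{-\omega^2/2})$. Therefore $\tau_1\sim e^{-\omega^2/2}$, $\tau_2=O(e^{-\omega^2})$ and $ET^2\sim2e^{-\omega^2}$.

Define $\Omega$ by $\theta(\Omega)=5\pi/2$. By concavity of $\theta$, we have $\omega_2+\omega/2\le\Omega\le5\pi/(2\eps)$. Estimating the terms of $F$ separately gives
\begin{equation}
|F(\pm\Omega+it)|\lesssim e^{t^2/2-9\omega^2/8}\quad(t\in\mathbf R),\qquad\int_{|\xi|>\Omega}|F(\xi)|\,d\xi\lesssim e^{-9\omega^2/8}.\label{eq:Ftail}
\end{equation}
The function $F/M$ is holomorphic on the strip $|\re z|\le\Omega$. On its boundary, $|M|\gtrsim1$. Indeed, $|M(\Omega)|\ge1/(1+\eps\Omega)\ge1/9$ and $|M'(z)|\le\eps e^{\eps|\im z|}$, which settles the case $\eps|\im z|\le1/20$, and Eq.~\eqref{eq:Mlow} settles the rest. We put
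\[
A(x)=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{F(z)}{M(z)}e^{izx}\,dz .
\]
This function is real, even and smooth. By Eq.~\eqref{eq:Ftail},
\begin{equation}
A*m=p(1-T)+O(e^{-9\omega^2/8}).\label{eq:Am}
\end{equation}

\subsubsection{Estimates of $A$}
Let $0\le x\le\mu+2$, so that $1/p(x)\lesssim e^{1.06\omega^2}$. In the integral for $A^{(j)}(x)$, $j=0,1,2$, we move the path to the other three sides of the rectangle of height $x+1$.

On the vertical sides, we use Eq.~\eqref{eq:Ftail} and $t^2/2-tx\le1/2$ for $0\le t\le x+1$. These sides contribute $O(\omega^3e^{-9\omega^2/8})$. On the top side, $1/|M|\lesssim\omega$ by Eq.~\eqref{eq:Mlow}, so the terms containing $\tau_1,\tau_2$ contribute $O(\omega^3e^{-\omega^2/2})p(x)$. In the remaining term, we substitute $z=ix+\zeta$ and obtain
\[
\frac{A^{(j)}(x)}{p(x)}=\frac1{\sqrt{2\pi}}\int_{-\Omega+i}^{\Omega+i}(i\zeta-x)^jH(\zeta)e^{-\zeta^2/2}d\zeta+O(e^{-\omega^2/20}),\qquad H(\zeta)=\frac1{M(ix+\zeta)}.
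\]
Since $\eps x\lesssim1$, we have $M(ix)\asymp1$ and $|M'(ix+\zeta)|\lesssim\eps$ for $|\zeta|\le1/\eps$. Thus $H$ is holomorphic and bounded on a disc $|\zeta|\le2c/\eps$. Cauchy's estimates give $H'(0)=O(\eps)$ and
\[
H(\zeta)=H(0)+H'(0)\zeta+O(\eps^2|\zeta|^2)\qquad(|\zeta|\le c/\eps).
\]
The part of the path with $|\zeta|>c/\eps$ contributes $O(e^{-c'\omega^2})$. With the same error, the integrals of the polynomial terms extend to the whole line $\im\zeta=1$, where they are Gaussian moments. For $j=0,1,2$, the ratio $A^{(j)}(x)/p(x)$ is therefore
\[
H(0)+O(\eps^2),\qquad -xH(0)+O(\eps),\qquad x^2H(0)+O(1),
\]
respectively. In particular,
\begin{equation}
A\asymp p,\qquad A'/A=-x+O(1/\mu),\qquad A''/A=x^2+O(1)\qquad(0\le x\le\mu+2).\label{eq:Aest}
\end{equation}

\subsubsection{Cutting off the tails}
Let $a=\mu-C_1/\mu$. By Eq.~\eqref{eq:Aest}, a large absolute constant $C_1$ ensures that $A''\le\mu^2A$ on $[-a,a]$ and $A'(a)\ge-\mu A(a)$. Define
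\[
\tilde A(x)=\begin{cases}A(x),&|x|\le a,\\A(a)e^{-\mu(|x|-a)},&|x|>a.\end{cases}
\]
The jumps of $\tilde A'$ at $\pm a$ are nonpositive, so $\tilde A''\le\mu^2\tilde A\le\lambda^2\tilde A$. We apply Eq.~\eqref{eq:primal} to $f=\tilde A*m$.

On $|x|\le a-\eps$, Eq.~\eqref{eq:Am} gives $f/p-1=-T+O(e^{-9\omega^2/8}/p)$, which tends to zero uniformly. On this interval, the error term has squared $L^2(p)$ norm $O(\omega e^{-1.19\omega^2})$. Hence the interval contributes at most $(1+o(1))e^{-\omega^2}$.

For $x=a+y$ with $y\ge-\eps$, we claim that
\begin{equation}
|\log(f/p)|\lesssim\mu^{-2}+y^2,\qquad\max\{p,f\}\lesssim p(a)e^{-\mu y/2}.\label{eq:edge}
\end{equation}
Integrating the estimate of $A'/A$ gives $\log(\tilde A/A)(a+u)=O(u/\mu+u^2)$ for $0\le u\le2$. For $y\le1$, we thus have $f=(A*m)\exp O(\mu^{-2}+y^2)$, and $A*m=p(1+O(\mu^{-2}))$ by Eq.~\eqref{eq:Am}. For $y>1$, we have $f=A(a)M(i\mu)e^{-\mu y}\asymp p(a)e^{-\mu y}$. Since $p(a+y)=p(a)e^{-ay-y^2/2}$, Eq.~\eqref{eq:edge} follows in both cases.

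The two tails therefore contribute at most
\[
Cp(a)\int_{-\eps}^\infty(\mu^{-2}+y^2)^2e^{-\mu y/2}dy\lesssim\mu^{-5}e^{-\mu^2/2}.
\]
If $\mu<\lambda$, then $\mu^2/2>1.05\,\omega^2$ and this is $o(e^{-\omega^2})$. In all cases,
\begin{equation}
\Delta(\lambda)\le(1+o(1))e^{-\omega^2}+C\lambda^{-5}e^{-\lambda^2/2}.\label{eq:gauup}
\end{equation}

\subsubsection{From slope to distortion}
Take $\lambda_1=\min\{\lambda,\omega^4\}$, $\eta=\mu^{-3}$ and $t_0=(1-\eta)\lambda_1$. If $\lambda_1<\lambda$, then Eq.~\eqref{eq:zeros} gives $\eps\omega_1(\lambda_1)\ge\pi-\omega^{-3}$. With Eq.~\eqref{eq:mono}, it follows in either case that $\omega_1(t)\ge(1-C\mu^{-3})\omega$ for all $t\ge t_0$. So Eq.~\eqref{eq:gauup} applies uniformly at these slopes. We compare its two terms at $t$ with those at $\lambda$.
\begin{itemize}
\item If $\lambda\ge\omega$, then $\mu\asymp\omega$ and $e^{-\omega_1(t)^2}\le(1+o(1))e^{-\omega^2}$. If $\lambda<\omega$, then $e^{-\omega_1(t)^2}\lesssim\lambda^{-5}e^{-\lambda^2/2}$.
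\item If $\lambda\le2\omega$, then $\mu\asymp\lambda=\lambda_1$ and $t^{-5}e^{-t^2/2}\lesssim\lambda^{-5}e^{-\lambda^2/2}$. If $\lambda>2\omega$, then $t^{-5}e^{-t^2/2}=o(e^{-\omega^2})$.
\end{itemize}
Thus $\sup_{t\ge t_0}\Delta(t)$ also obeys the bound \eqref{eq:gauup}. This bound is $O(e^{-\mu^2/3})$, while $1+\lambda_1\eps\lesssim\mu^3$. Hence Lemma~\ref{lem:slope} applies, and Eq.~\eqref{eq:gauup} holds for $\Gamma(D)$.

\subsubsection{Combining the bounds}
It remains to treat bounded $\mu$. Then $e^{-\omega^2}+\lambda^{-5}e^{-\lambda^2/2}\gtrsim1$. On the other hand, $g_\lambda$ has variance at most $2\lambda^{-2}+\eps^2$, so the Gaussian entropy bound of \cite{Wat13} gives $\Gamma(D)\le\frac12\log(1+2\lambda^{-2}+\eps^2)\lesssim1$.

By Eqs.~\eqref{eq:zeros} and~\eqref{eq:mono}, we have $\omega^2\le\lambda^2/2$ exactly when $\lambda\eps\ge\kappa_*$, that is, when $D\le d_*\eps$, where
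\[
\kappa_*=\sqrt2\Big(\pi-\arctan\frac1{\sqrt2}\Big)=3.572\ldots,\qquad d_*=\frac1{\kappa_*(1+\kappa_*)}=0.0612\ldots .
\]
In this range, the second term of Eq.~\eqref{eq:gauup} is $o(e^{-\omega^2})$ as $\eps\to0$. We have proved the following theorem.

\begin{theorem}\label{thm:gau}
Let the source be Gaussian with variance $\sigma^2$, and let $\omega_1$ be given by Eq.~\eqref{eq:zeros}.
\begin{enumerate}
\item[(i)] For $0<\eps\le e\sigma$ and $0<D\le D_{\max}$, with absolute constants,
\[
R(D)-R_L(D)\asymp e^{-\sigma^2\omega_1^2}+(\sigma\lambda)^{-5}e^{-\sigma^2\lambda^2/2}.
\]
\item[(ii)] As $\eps/\sigma\to0$, uniformly in $0<D\le d_*\eps$,
\[
R(D)-R_L(D)=(1+o(1))e^{-\sigma^2\omega_1^2}.
\]
\end{enumerate}
\end{theorem}

Again, the SLB is negative for all $D$ when $\eps>e\sigma$. If $D/\eps$ is held fixed, then so are $\eps\omega_1$ and $\eps\lambda$, and part (i) gives
\[
\lim_{\eps\to0}\frac{\eps^2}{\sigma^2}\log\frac1{\Gamma(D)}=\begin{cases}(\eps\omega_1)^2,&D/\eps\le d_*,\\(\eps\lambda)^2/2,&D/\eps\ge d_*.\end{cases}
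\]
Below $d_*$, the gap is governed by the first zero of $M$. Above $d_*$, it is governed by the Gaussian tails, which are lighter than those of any mixture $q*g_\lambda$.

\section{Numerical Evaluation}
We evaluate the formulas at the parameters of \cite{Wat13}, namely $\eps=0.1$, $\alpha=\sqrt2$ and $\sigma=1$. For the Laplacian source, Theorem~\ref{thm:lap}(i) guarantees a gap below $4.0\times10^{-4}$ nats for all $0<D\le D_{\max}$. The leading term of the earlier estimate, which concerns $D\to0$, is $(\alpha\eps)^2/2=10^{-2}$.

Table~\ref{tab} lists the fourth-order Laplacian term and the two Gaussian exponents. These are values of the expressions in the theorems, not computed values of $R(D)$. The smaller exponent, printed in bold, governs the Gaussian gap. For comparison, the earlier Gaussian estimate as $D\to0$ is $\eps^2/6\approx e^{-6.4}$.

\begin{table}[ht]
\caption{Terms of Theorems~\ref{thm:lap} and~\ref{thm:gau} for $\eps=0.1$ and sources of unit variance.}
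\label{tab}
\centering
\begin{tabular}{cccccc}
\hline
$\lambda\eps$&$D$&$\eps\omega_1$&$s(r)(\alpha\eps)^4$&$\sigma^2\omega_1^2$&$\sigma^2\lambda^2/2$\\
\hline
1&0.0500&2.029&$2.4\times10^{-5}$&412&\textbf{50}\\
2&0.0167&2.289&$1.5\times10^{-5}$&524&\textbf{200}\\
5&0.0033&2.654&$8.6\times10^{-6}$&\textbf{704}&1250\\
10&0.0009&2.863&$6.4\times10^{-6}$&\textbf{820}&5000\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have improved the SLB for the $\eps$-insensitive distortion measure by using the frequencies at which the characteristic function of the noise vanishes. For regular sources, small $\eps$ and distortion below a threshold, these frequencies account for the whole gap. The Laplacian corner and the Gaussian tails each add one further term, and we have determined the order of the resulting gaps wherever the SLB is nonnegative.

Some leading constants remain undetermined. These concern the Laplacian source for $D$ between the orders $\eps^{2/3}$ and $\eps^{1/2}$, and the Gaussian source for $D>d_*\eps$. It would also be of interest to treat heavy-tailed sources, for which Eq.~\eqref{eq:regular} fails, and vector sources, for which the zeros of the characteristic function of the noise need not be isolated.

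\begin{thebibliography}{99}
\bibitem{Berger} T. Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}. Prentice-Hall, 1971.
\bibitem{Xu} D. Xu, Y. Huang, and X. You, ``A constructive theory of closed-form rate-distortion functions,'' arXiv:2611.16253, 2026.
\bibitem{TanYao} H. H. Tan and K. Yao, ``Evaluation of rate-distortion functions for a class of independent identically distributed sources under an absolute-magnitude criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, 1975.
\bibitem{Rose} K. Rose, ``A mapping approach to rate-distortion computation and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.
\bibitem{LinderZamir} T. Linder and R. Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.
\bibitem{Koch} T. Koch, ``The Shannon lower bound is asymptotically tight,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
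\bibitem{MK} A. Marsiglietti and V. Kostina, ``A lower bound on the differential entropy of log-concave random vectors with applications,'' \emph{Entropy}, vol.~20, no.~3, 2018.
\bibitem{Wat13} K. Watanabe, ``Rate-distortion bounds for an $\eps$-insensitive distortion measure,'' arXiv:1302.6315, 2013.
\bibitem{Wat16} K. Watanabe, ``Rate-distortion bounds for $\eps$-insensitive distortion measures,'' \emph{IEICE Trans. Fundamentals}, vol.~E99-A, no.~1, 2016.
\bibitem{Vapnik} V. N. Vapnik, \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem{Csiszar} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.
\bibitem{BG} D. Belomestny and A. Goldenshluger, ``Density deconvolution under general assumptions on the distribution of measurement errors,'' arXiv:1907.11024, 2019.
\end{thebibliography}

\end{document}
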